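# Bregman-divergence-based Arimoto-Blahut algorithm without convexity: optimal local bounds for definable objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under a smoothness condition and a convexity-type condition, Hayashi's Bregman-divergence-based Arimoto-Blahut algorithm has error at most $\gamma D/t$ after $t$ iterations. Here $1/\gamma$ is the step size and $D$ is the initial divergence from the minimizer. He suggested that the second condition might be unnecessary locally when $\gamma$ is large. We study this question for objective functions definable in an o-minimal structure, which include locally analytic and entropic functions, and we keep only the smoothness condition.

Near an interior local minimizer, for a nondegenerate $C^3$ potential, the error is at most $(1+\epsilon)\gamma D/(2et)$ for all $t$. Near a boundary local minimizer, for the Kullback-Leibler divergence and a log-Lipschitz objective function, it is at most $(1+\epsilon)(\gamma+K)D/(et)$, where $K$ measures the logarithmic singularity. This covers every em-algorithm on a finite set. Both constants are optimal, so the threshold for $\gamma$ is $K/(e-1)$. For quantum states, the local bound fails for every $\gamma$: a quadratic function of one qubit has error of order $(\log t)^{-2}$.

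**Index Terms**—Bregman divergence, em-algorithm, mixture family, nonconvex minimization, o-minimal structure

## I. Introduction

The algorithm of Arimoto [2] and Blahut [3] computes channel capacities by an explicit iteration. The paper [4] turned it into a method for general functions of quantum states, and the paper [5] treated probability distributions under linear constraints. Hayashi [1] then carried it over to an arbitrary Bregman divergence $D$. His main guarantee [1, Theorem 2] for an objective function $\mathcal G$ with minimizer $\eta_*$ is

$$
\mathcal G(\eta^{[t+1]})-\mathcal G(\eta_*)\le\frac{\gamma D(\eta_*\|\eta^{[1]})}{t}.\tag{1}
$$

It rests on two conditions. One is a smoothness condition, which the em-algorithm satisfies automatically. The other is convexity toward $\eta_*$, which generally fails for the em-algorithm. Remark 1 of [1] raises the possibility that, for large $\gamma$, the proof of (1) works locally without the latter condition.

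The existing results known to us leave this question open. The local version of (1) in [5, Theorem 2] assumes the convexity-type condition on a neighborhood. The optimality criteria of [6] and the bound of type (1) in [7, Theorem 2.6] assume convexity, and the lower bounds of [8], [9] concern global behavior on convex functions. For nonconvex functions, the Kurdyka-Łojasiewicz inequality [10], [11] gives convergence and asymptotic rates [12]. The papers [13], [14] recently extended this approach to Bregman methods, including boundary limits for the entropy. Such rates can be eventually faster than $1/t$, but their constants depend on the objective function. In contrast, (1) has a universal constant, is proportional to the initial divergence, and holds from the first iteration.

This paper gives three answers for definable objective functions under the smoothness condition.

First, for a nondegenerate $C^3$ potential, (1) holds near every interior local minimizer, however degenerate the minimizer is. Its right-hand side can even be divided by any number less than $2e$, and $2e$ is optimal. The proof in [1] cannot give this, because the divergence from the minimizer may increase for every $\gamma$.

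Second, we treat boundary minimizers of log-Lipschitz functions of probability distributions. The optimal replacement of $\gamma$ in (1) is $(\gamma+K)/e$, where $K$ is the coefficient of the logarithmic singularity at the minimizer. Thus a large $\gamma$ is really needed: (1) holds locally when $\gamma>K/(e-1)$, and an em-algorithm on four points violates it when $\gamma<K/(e-1)$.

Third, no value of $\gamma$ suffices for quantum states. For analytic functions on the whole state space, the local error is $O((\log t)^{-1-\beta})$ for some $\beta>0$. Polynomials of one qubit show that $\beta$ can be arbitrarily small.

Several tools have earlier sources. Lemma 7 refines the Bochnak-Łojasiewicz inequality [15], in the spirit of the radial estimates of [16]. Lemma 9 adapts the method of following points of smallest slope [17]; see [18] for a discrete length estimate. Lemma 10 uses the Herbst argument, much as it is used for inf-convolutions in [19]. The last step is a discrete form of the logarithmic convexity method [20].

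Section II prepares the notation. Section III states the interior bound and Section IV states the boundary bound. Section V applies the latter to the em-algorithm and proves its optimality. Section VI treats quantum states. Sections VII–IX contain the remaining proofs, and Section X discusses the results.

## II. Bregman divergence system and definable functions

### A. The algorithm

We work with the mixture parameter $\eta$. A mixture family $\mathcal M$ is then a convex, relatively open subset of an affine space, whose direction space we denote by $T$. Let $h$ be the strictly convex potential written $\phi^*$ in [1]. The Bregman divergence is

$$
D(\eta\|\eta'):=h(\eta)-h(\eta')-\langle\nabla h(\eta'),\eta-\eta'\rangle .\tag{2}
$$

The objective function has the form $\mathcal G(\eta)=\langle\eta,\Omega(\eta)\rangle$. Given $\gamma>0$, Algorithm 1 of [1] determines $\eta^{[t+1]}\in\mathcal M$ by

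$$
\nabla h(\eta^{[t+1]})-\nabla h(\eta^{[t]})+\frac1\gamma\Omega(\eta^{[t]})\ \perp\ T.\tag{3}
$$

As in [1], we assume that this point exists. It always does for the Kullback-Leibler (KL) divergence and the quantum relative entropy.

Put $D_\Omega(\eta\|\eta'):=\langle\eta,\Omega(\eta)-\Omega(\eta')\rangle$. The two conditions behind (1) are

$$
D_\Omega(\eta\|\eta')\le\gamma D(\eta\|\eta'),\tag{C1}
$$

$$
D_\Omega(\eta_*\|\eta')\ge0.\tag{C2}
$$

We never assume (C2). Condition (C1) can be rewritten as

$$
\mathcal G(\eta)\le\mathcal G(\eta')+\langle\Omega(\eta'),\eta-\eta'\rangle+\gamma D(\eta\|\eta').\tag{4}
$$

Hence $\mathcal G-\gamma h$ is concave on any convex set on which (C1) holds for all pairs. Substituting (3) into (4) with $\eta'=\eta^{[t]}$ gives

$$
\mathcal G(\eta)-\gamma D(\eta\|\eta^{[t+1]})\le\mathcal G(\eta^{[t]})-\gamma D(\eta^{[t]}\|\eta^{[t+1]}).\tag{5}
$$

Every differentiable $\mathcal G$ fits this setting: add a coordinate fixed to $1$ and take $\Omega=(\nabla\mathcal G,\ \mathcal G-\langle\eta,\nabla\mathcal G\rangle)$. We use this choice in the examples that do not specify $\Omega$. Theorems 1 and 2 do not require differentiability.

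### B. Definable functions

We fix an o-minimal expansion of the real field that contains the exponential function, and *definable* refers to this structure. The standard choice is $\mathbb R_{\mathrm{an},\exp}$. It contains polynomials, $\exp$, $\log$, analytic functions restricted to compact boxes, and the Shannon and von Neumann entropies. We use the following facts [21].

- **(D1)** Sets and functions described by first-order formulas in definable objects are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(D2)** From a definable family of nonempty sets, one can choose an element of each set definably in the parameter.
- **(D3)** For a definable family of functions on intervals, there is an integer $N$ such that each function is $C^1$ and monotone on each open interval left after removing at most $N$ points. In particular, one-sided limits exist in $[-\infty,\infty]$.

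## III. Local bound at an interior minimizer

**Theorem 1.** Let $\eta_*\in\mathcal M$ be a local minimizer of $\mathcal G$. Assume that, on a neighborhood of $\eta_*$ in $\mathcal M$, the potential $h$ is $C^3$ with positive definite Hessian, $\mathcal G$ is definable, and (C1) holds for all pairs. Then, for every $\epsilon>0$, there is a neighborhood $U$ of $\eta_*$ such that, for every $\eta^{[1]}\in U$, the iterates converge and

$$
\mathcal G(\eta^{[t+1]})-\mathcal G(\eta_*)\le(1+\epsilon)\frac{\gamma D(\eta_*\|\eta^{[1]})}{2e\,t}\qquad\text{for all }t\ge1.\tag{6}
$$

The minimizer need not be isolated. For $h=|\eta|^2/2$, the algorithm is gradient descent. In this case the theorem applies to every analytic function once $\gamma$ exceeds the largest eigenvalue of $\nabla^2\mathcal G(\eta_*)$, and it gives the bound $(1+\epsilon)\gamma|\eta^{[1]}-\eta_*|^2/(4et)$. For comparison, the tight global bound for smooth convex functions is $\gamma|\eta^{[1]}-\eta_*|^2/(4t+2)$ [22].

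The next three examples use $h=|\eta|^2/2$ and $\eta_*=0$.

**Example 1** (the constant is optimal). Fix $t$, and let $\mathcal G(\eta)=\gamma\lambda\eta^2/2$ on $\mathbb R$ with $\lambda=1/(2t+1)$. Then

$$
\mathcal G(\eta^{[t+1]})=\lambda(1-\lambda)^{2t}\gamma D(0\|\eta^{[1]})\ge\frac{\gamma D(0\|\eta^{[1]})}{e(2t+1)}.
$$

**Example 2** (the original proof does not localize). Let $\mathcal G(a,b)=(b-a^2)^2+a^6$. At $\eta=(a,3a^2/2)$ with small $a\neq0$, we have $\langle\nabla\mathcal G(\eta),\eta\rangle=-a^4/2+6a^6<0$. So one iteration increases $D(0\|\eta)$, whatever $\gamma$ is. Both the proof of (1) and the weaker inequality proposed in [1, Remark 1] would force this divergence not to increase.

**Example 3** (smoothness cannot replace definability). Let $\mathcal G'(\eta)=\eta e^{-1/\eta^2}\sin^2(1/\eta)$. Then $\mathcal G$ is $C^\infty$ and has the strict minimizer $0$, but the algorithm never leaves the points $1/(\pi n)$.

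## IV. Application to mixture family of probability distributions

Let $\mathcal X$ be a finite set. Let $\mathcal M$ be the nonempty set of distributions of full support that satisfy given linear constraints, and let $D$ be the KL divergence. Minimizers often have zero probabilities, so we allow a local minimizer $P_*$ in the closure $\overline{\mathcal M}$.

Entropies have unbounded gradients near such a point. To include them, we assume only that $\mathcal G$ is *log-Lipschitz*, i.e.,

$$
|\mathcal G(P)-\mathcal G(P')|\le C|P-P'|\log\frac1{|P-P'|}\tag{7}
$$

for $P,P'\in\mathcal M$ near $P_*$. The value $\mathcal G(P_*)$ is defined by continuity. We use the squared Hellinger distance $d_H^2(P):=\sum_i(\sqrt{P(i)}-\sqrt{P_*(i)})^2$, which is at most $D(P_*\|P)$, and define

$$
K:=\limsup_{\mathcal M\ni P\to P_*}\frac{\mathcal G(P)-\mathcal G(P_*)}{d_H^2(P)\log(1/d_H^2(P))}.\tag{8}
$$

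**Theorem 2.** Let $P_*\in\overline{\mathcal M}$ be a local minimizer. Assume that, near $P_*$, the function $\mathcal G$ is definable and log-Lipschitz and (C1) holds for all pairs. Then $K<\infty$, and $K=0$ if $\mathcal G$ is Lipschitz. For every $\epsilon>0$, there is a neighborhood $U$ of $P_*$ such that, for every $P^{[1]}\in U\cap\mathcal M$, the iterates converge in $\overline{\mathcal M}$ and, for all $t\geq 1$,

$$
\mathcal G(P^{[t+1]})-\mathcal G(P_*)\le(1+\epsilon)\frac{\gamma+K}{e\,t}\,d_H^2(P^{[1]})\le(1+\epsilon)\frac{\gamma+K}{e\,t}\,D(P_*\|P^{[1]}).\tag{9}
$$

In particular, (1) holds near $P_*$ whenever $\gamma>K/(e-1)$.

## V. Application to em-algorithm

Let $\mathcal E=\{Q_\theta\propto Q_0e^{\langle\theta,f\rangle}\}$ be an exponential family of full support on $\mathcal X$. Let $\Gamma(P)$ be the $m$-projection of $P$ to $\mathcal E$. For $\Omega(P)=\log P-\log\Gamma(P)$, the objective function is $\mathcal G(P)=\min_\theta D(P\|Q_\theta)$, and (3) with $\gamma=1$ is the em-algorithm [1], [5].

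**Lemma 3.** For every such $\mathcal M$ and $\mathcal E$, the assumptions of Theorem 2 hold with $\gamma=1$ at every local minimizer.

*Proof:* Definability follows from (D1). Condition (C1) holds because

$$
D_\Omega(P\|P')=D(P\|P')+D(P\|\Gamma(P))-D(P\|\Gamma(P'))\le D(P\|P').
$$

By the Pythagorean theorem,

$$
\mathcal G(P)=D(P\|Q_0)-\min\{D(P'\|Q_0):\mathbb E_{P'}f=\mathbb E_Pf\}.
$$

The function $D(\cdot\|Q_0)$ is log-Lipschitz on the closed simplex. By Hoffman's bound [23], the polytope in the minimum is a Lipschitz function of $P$ in the Hausdorff distance. Hence both terms are log-Lipschitz. ∎

The next theorem shows that (9) is optimal for every value of its three parameters.

**Theorem 4.** Fix $\gamma>0$, $K\ge0$, and an integer $t\ge1$. On at most four points, there is a problem that satisfies the assumptions of Theorem 2 with these $\gamma$ and $K$ at a global minimizer $P_*$, and for which

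$$
\frac{\mathcal G(P^{[t+1]})-\mathcal G(P_*)}{D(P_*\|P^{[1]})}\longrightarrow\frac{\gamma+K}{e\,t}\tag{10}
$$

along suitable initial points $P^{[1]}\to P_*$. When $K>0$, the iteration is an em-algorithm. In particular, for $\gamma<K/(e-1)$, the bound (1) can fail arbitrarily close to $P_*$.

*Proof:* Multiplying $\Omega$ and $\gamma$ by the same constant preserves the iteration and multiplies $K$ by that constant. So we may take $\gamma=1$. Put $\lambda=1/t$.

For $K=0$, take $\mathcal X=\{0,1\}$ and $\mathcal G(P)=\lambda P(1)$. As $p=P^{[1]}(1)\to0$, we have $\mathcal G(P^{[t+1]})\sim\lambda e^{-\lambda t}p$ and $D(P_*\|P^{[1]})\sim p$. This gives (10).

For $K>0$, choose $b\in(0,1)$ with $2\sqrt{b(1-b)}=e^{-\lambda}$. Let $\mathcal M$ and $\mathcal E$ consist of

$$
P=\Big(1-p-q,\ p,\ \frac q2,\ \frac q2\Big),\qquad Q_m\propto\big(1,\ m^{1+K},\ bm,\ (1-b)m\big)\quad(m=e^\theta),
$$

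respectively, and let $P_*=(1,0,0,0)$. The $m$-projection of $P$ is determined by

$$
(1+K)p+q=\frac{(1+K)m^{1+K}+m}{1+m^{1+K}+m}.
$$

Thus $m\sim(1+K)p+q$ as $P\to P_*$. With this $m$,

$$
\mathcal G(P)=p\log\frac{p}{m^{1+K}}+q\log\frac{q}{e^{-\lambda}m}+(1-p-q)\log(1-p-q)+\log(1+m^{1+K}+m).\tag{11}
$$

This equals $Kp\log(1/m)+O(m)$. Hence $\mathcal G(P_*)=0$ is the global minimum. Since $d_H^2(P)\sim p+q$, the limit superior (8) equals $K$.

The $e$-projection of $Q_m$ to $\mathcal M$ is proportional to $(1,m^{1+K},e^{-\lambda}m/2,e^{-\lambda}m/2)$. So the next iterate $P^+$ has $p^+\sim m^{1+K}$ and $q^+\sim m^+\sim e^{-\lambda}m$. Substitution into (11) gives $\mathcal G(P^+)\sim\lambda e^{-\lambda}m$.

Now start with $q=p^2$ and let $p\to0$. Then $\mathcal G(P^{[t+1]})\sim\lambda e^{-\lambda t}(1+K)p$, while $D(P_*\|P^{[1]})\sim p$. This is (10). ∎

## VI. Application to quantum states

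Let $\mathcal M$ be the set of all full-rank states of a finite-dimensional system, and let $D$ be the quantum relative entropy. If $\mathcal G$ is differentiable, (4) forces $\Omega-\nabla\mathcal G$ to be a multiple of the identity. The iteration is then

$$
\rho^{[t+1]}\propto\exp\big(\log\rho^{[t]}-\gamma^{-1}\nabla\mathcal G(\rho^{[t]})\big).
$$

Theorem 1 covers full-rank minimizers. At a singular minimizer, $t$ has to be replaced by $\log t$ in the worst case. We write $a_t\asymp b_t$ when the ratio stays between two positive constants independent of $t$.

**Theorem 5.**

(i) Let $\mathcal G$ be real analytic on a neighborhood of the closed state space, let (C1) hold on $\mathcal M$, and let $\rho_*$ be a local minimizer. There is $\beta>0$ such that every full-rank $\rho^{[1]}$ near $\rho_*$ satisfies

$$
\mathcal G(\rho^{[t]})-\mathcal G(\rho_*)\le C(\log t)^{-1-\beta}\qquad(t\ge2),\tag{12}
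$$

where $C$ may depend on $\rho^{[1]}$.

(ii) For an integer $m\ge2$, consider the following function of one qubit:

$$
\mathcal G_m(\rho):=1-\operatorname{Tr}\rho^2+\big(2\langle1|\rho|1\rangle\big)^m .
$$

Its unique minimizer is $\rho_*=|0\rangle\langle0|$, and (C1) holds for $\gamma\ge m(m-1)2^{m-2}$. For every $\gamma>0$ and every full-rank, nondiagonal $\rho^{[1]}$ with $\langle0|\rho^{[1]}|0\rangle>1/2$,

$$
\mathcal G_m(\rho^{[t]})-\mathcal G_m(\rho_*)\asymp(\log t)^{-1-\frac1{m-1}}\qquad(t\ge2).\tag{13}
$$

The initial states in (ii) can have arbitrarily small $D(\rho_*\|\rho^{[1]})$. For the quadratic function $\mathcal G_2$, reaching error $\epsilon$ takes $\exp(\Theta(\epsilon^{-1/2}))$ iterations.

## VII. Analysis of a single iteration

### A. Common form of the two problems

We prove Theorems 1 and 2 together, in affine coordinates $x=(y,z)$ centered at the minimizer. For Theorem 1, there is no $z$, and $y$ is chosen so that the Hessian of $h$ at $0$ is the identity. For Theorem 2, we put $y_i=(P(i)-P_*(i))/\sqrt{P_*(i)}$ on the support of $P_*$, and $z_i=P(i)$ outside it.

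In both cases, we work on the convex set $X$ with the potential $h$ given by

$$
X=\{x\in T:\ |x|<r_0,\ z_i>0\text{ for all }i\},\qquad h(x)=h_0(y)+\sum_i(z_i\log z_i-z_i).\tag{14}
$$

Here $T$ is the direction space in the new coordinates, $h_0$ is $C^3$, and $\nabla^2h_0(0)=I$. We set

$$
G:=\frac{\mathcal G-\mathcal G(0)}\gamma,\quad V(x):=\frac{|y|^2}4+\sum_iz_i,\quad L(x):=\log\frac1{V(x)},\quad\kappa:=\limsup_{x\to0}\frac{G}{VL}.\tag{15}
$$

At $x=0$, the quantities $VL$ and $V/L$ are read as $0$.

We choose $r_0\le1/10$ so small that $\frac12I\le\nabla^2h_0\le2I$ for $|y|\le r_0$, and that, on $X$, we have $L\ge1$, $G\ge0$, and the assumptions of the theorem. Then $G-h$ is concave. In Theorem 1 this makes $G$ locally Lipschitz, so we may assume (7) in both cases. Thus $G$ extends continuously to $\overline X$. Below, $C$ denotes constants that depend only on $X$, $h$, and $G$.

Our goal is to show that, for $0<\epsilon\le1$ and $x_1$ close enough to $0$, the iterates $x_t$ satisfy

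$$
G(x_{t+1})\le(1+\epsilon)\frac{(1+\kappa)V(x_1)}{e\,t}\qquad(t\ge1).\tag{16}
$$

We record two elementary estimates. Put $\Psi(x):=(y/2,(\sqrt{z_i})_i)$, so that $V=|\Psi|^2$. The bound on $\nabla^2h_0$ and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give

$$
\big|\sqrt{V(x)}-\sqrt{V(x')}\big|\le|\Psi(x)-\Psi(x')|\le\sqrt{D(x\|x')}.\tag{17}
$$

Next, fix a linear map $R$ that sends each $z$-part of a vector in $T$ to a vector $Rz\in T$ with the same $z$-part. For $x$ near $0$, the point $x_0=x-Rz$ has zero $z$-part, and $\pm x_0\in\overline X$. Concavity of $G-h$ gives

$$
G(x_0)\le G(x_0)+G(-x_0)\le h(x_0)+h(-x_0)-2h(0)\le CV(x).
$$

Since $|x-x_0|\le CV(x)$, the condition (7) implies

$$
G(x)\le CV(x)L(x).\tag{18}
$$

Hence $\kappa<\infty$. If $G$ is Lipschitz, the same argument gives $G\le CV$, and so $\kappa=0$.

In Theorem 1, we therefore have $\kappa=0$, and $V(x)\sim D(0\|x)/2$ as $x\to0$. In Theorem 2, we have $V\sim d_H^2$ and $\kappa=K/\gamma$. So (16) implies both (6) and (9).

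### B. Steps and slopes

**Definition 1.** For $0<s\le1$, a pair $(x,x^+)\in X^2$ is an *$s$-step* if $x$ maximizes $sG-D(\cdot\|x^+)$ over $X$.

TABLE I: Notation for an $s$-step

| Symbol | Definition |
|---|---|
| $V,\ L,\ V^+$ | $V(x),\ L(x),\ V(x^+)$ |
| $\sigma$ | $\sqrt{D(x\Vert x^+)}$ |
| $F$ | the maximum value $sG(x)-\sigma^2$ |
| $\xi=(g,\omega)$ | $\nabla h(x)-\nabla h(x^+)$, so $\omega_i=\log(z_i/z_i^+)$ |
| $W$ | $V-V^+-\frac14\lvert y-y^+\rvert^2$ |

Comparing $x$ with $x^+$, and then using (18) and (17), we get

$$
F\ge sG(x^+)\ge0,\qquad\sigma^2\le G(x)\le CVL,\qquad V^+\le CVL.\tag{19}
$$

An iteration from a point $x$ near $0$ to the next point $x^+$ is a $1$-step. By (5), we only need to check that $x^+\in X$. For $x'\in X$ on the segment from $x$ to $x^+$, monotonicity of $\nabla h$ and (5) give

$$
D(x\|x')\le D(x\|x^+)-D(x'\|x^+)\le G(x).
$$

By (17), all such $x'$ are near $0$. So the segment cannot leave $X$.

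Let $\partial^+G(x)$ be the set of linear forms $\zeta$ on $T$ with $G(x+v)\le G(x)+\langle\zeta,v\rangle+o(|v|)$. It is nonempty because $G-h$ is concave, and it depends definably on $x$. Suppose that a curve $x(u)$ in $X$ and the function $G(x(u))$ are differentiable. Considering both signs of the increment, we obtain

$$
\frac{d}{du}G(x(u))=\langle\zeta,\dot x(u)\rangle\qquad\text{for every }\zeta\in\partial^+G(x(u)).\tag{20}
$$

The definition of an $s$-step is equivalent to

$$
sG(x')\le sG(x)+\langle\xi,x'-x\rangle+D(x'\|x)\qquad(x'\in X).\tag{21}
$$

In particular, $\xi/s\in\partial^+G(x)$. We measure $v=(v_y,(v_i)_i)\in T$ by the norm

$$
\|v\|_x:=|v_y|+\sum_i|v_i|\sqrt{\frac{\log(1/z_i)}{z_i}},
$$

and we write $\|\cdot\|_x^*$ for the dual norm on linear forms on $T$.

**Lemma 6.** Every $s$-step with $|x|\le r_0/2$ satisfies $\|\xi\|_x^*\le C\sigma$.

*Proof:* A nonzero vector of $T$ is called elementary if its support is minimal. There are finitely many elementary unit vectors. Every $v\in T$ is a sum of at most $\dim T$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $v$ [24]. Each summand has norm at most $\|v\|_x$. Hence it suffices to show $|\langle\xi,c\rangle|\le C\sigma\|c\|_x$ for an elementary unit vector $c$.

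We have $|g|\le2|y-y^+|\le4\sigma$. Also,

$$
\tfrac13z_i\min\{\omega_i^2,|\omega_i|\}\le z_i(e^{-\omega_i}-1+\omega_i)\le\sigma^2,
$$

so $|\omega_i|\le3\max\{\sigma/\sqrt{z_i},\sigma^2/z_i\}$.

If $c$ has zero $z$-part, the bound on $g$ suffices. Otherwise, let $m=\min\{z_i:c_i\ne0\}$. Then $\sqrt{\log(1/m)/m}\le C\|c\|_x$. If $\sigma^2\le m$, we have $|\langle\xi,c\rangle|\le C\sigma/\sqrt m$, which suffices.

If $\sigma^2>m$, we have $|\langle\xi,c\rangle|\le C\sigma^2/m$. The points $x'=x\pm mc/2$ belong to $X$ and satisfy $D(x'\|x)\le Cm$. So (21) and (7) give a second bound, $|\langle\xi,c\rangle|\le C\log(1/m)$. The geometric mean of the two bounds is $C\sigma\sqrt{\log(1/m)/m}$. ∎

### C. A substitute for convexity

Define $E(x):=(x+Rz)/2\in T$. Its $z$-part is $z$, and its $y$-part is $y/2+O(V)$. The following inequality takes the place of (C2).

**Lemma 7.** Let $\delta>0$. For all $x\in X$ close enough to $0$ and all $\zeta\in\partial^+G(x)$,

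$$
G(x)\le\langle\zeta,E(x)\rangle+\delta\sqrt{V/L}\,\|\zeta\|_x^*+\min\{\delta G(x),(\kappa+\delta)V\}.\tag{22}
$$

*Proof:* Suppose that violations occur arbitrarily close to $0$. By (D1) and (D2), there is a definable curve $(x(u),\zeta(u))$ of violating pairs with $V(x(u))=u$ for small $u>0$. Along it, $L=\log(1/u)$. By (D3), all functions of $u$ used below are $C^1$ for small $u$.

Every bounded definable function $f$ satisfies

$$
uL\dot f(u)\to0\qquad(u\to0).\tag{23}
$$

Indeed, the limit exists. A nonzero limit would make $f$ unbounded, because $1/(uL)$ is not integrable at $0$.

Write $y=\sqrt u\,\bar y$ and $z_i=u\bar z_i^{\,4}$, where $|\bar y|\le2$ and $0<\bar z_i\le1$. By (23), we have $u\dot y-y/2=u^{3/2}\dot{\bar y}=o(\sqrt u/L)$, and

$$
|u\dot z_i-z_i|\sqrt{\frac{\log(1/z_i)}{z_i}}=4u^{3/2}|\dot{\bar z}_i|\,\bar z_i\sqrt{L+4\log(1/\bar z_i)}=o\big(\sqrt{u/L}\big).
$$

Therefore $\|u\dot x-E(x)\|_x=o(\sqrt{u/L})$. Write $G(x(u))=u\ell(u)$. For small $u$, (20) gives

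$$
G(x)+u^2\dot\ell=\langle\zeta,u\dot x\rangle\le\langle\zeta,E(x)\rangle+\delta\sqrt{u/L}\,\|\zeta\|_x^*.
$$

To reach a contradiction, it remains to show that $-u\dot\ell\le\min\{\delta\ell,\kappa+\delta\}$ for small $u$. This is clear if $\dot\ell\ge0$ near $0$. Otherwise $\dot\ell<0$ near $0$, so $\ell$ is bounded below by a positive constant there. Also $\ell\le CL$ by (18). The limits of $-u\dot\ell$ and $-u\dot\ell/\ell$ exist in $[0,\infty]$. By l'Hôpital's rule, they equal $\lim\ell/L\le\kappa$ and $\lim(\log\ell)/L=0$, respectively. ∎

**Lemma 8.** Let $\delta>0$. For every $s\in(0,1]$, every $s$-step with $x$ close enough to $0$ satisfies

$$
F\le W+\delta\sigma\sqrt{V/L}+\min\{\delta(F+\sigma^2),(\kappa+\delta)V\},\tag{24}
$$

$$
\sigma^2\ge\alpha W-(1+\delta)(e^\alpha-1-\alpha)V^+\qquad\text{for all }\alpha\ge0.\tag{25}
$$

The required closeness does not depend on $s$.

*Proof:* Put $d=y-y^+$, and split $\sigma^2=\sigma_y^2+\sigma_z^2$ according to (14). Then

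$$
W=\tfrac12\langle y^+,d\rangle+\sum_i(z_i-z_i^+),\qquad\langle\omega,z\rangle-\sigma_z^2=\sum_i(z_i-z_i^+).
$$

Since $h_0$ is $C^3$, we have

$$
|g-d|\le C(|y|+|y^+|)|d|,\qquad\big|\sigma_y^2-\tfrac12|d|^2\big|\le C(|y|+|y^+|)|d|^2 .
$$

Together with $|d|\le2\sigma$, these relations give

$$
\langle\xi,E(x)\rangle-\sigma^2\le W+C\sigma(V+V^+).
$$

By (19), $V+V^+=o(\sqrt{V/L})$. Apply Lemma 7, with a smaller $\delta$, to $\zeta=\xi/s$ and multiply by $s$. Lemma 6 and the identity $sG(x)=F+\sigma^2$ then yield (24).

For (25), Fenchel's inequality gives

$$
\sigma_z^2\ge\alpha\sum_i(z_i-z_i^+)-(e^\alpha-1-\alpha)\sum_iz_i^+ .
$$

Both $y$ and $y^+$ are small by (19), so

$$
\sigma_y^2\ge\frac{|d|^2}{2(1+\delta)}\ge\frac\alpha2\langle y^+,d\rangle-(1+\delta)\frac{\alpha^2}2\cdot\frac{|y^+|^2}4 .
$$

We add the two inequalities and use $\alpha^2/2\le e^\alpha-1-\alpha$. ∎

## VIII. Proofs of Theorems 1 and 2

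### A. Preparation

The first lemma bounds the total length of a trajectory. Its logarithmic factor will cancel against the one in (24).

**Lemma 9.** Let $u>0$ be small enough. Suppose that $(x_t,x_{t+1})$ is a $1$-step and $V(x_t)\le u$ for $t=1,\dots,n$. Then $\sigma_t:=\sqrt{D(x_t\|x_{t+1})}$ satisfies

$$
\sum_{t=1}^n\sigma_t\le C\sqrt{u\log(1/u)},
$$

where $C$ is independent of $u$, $n$, and the trajectory.

*Proof:* Put $\Lambda=\sqrt{u\log(1/u)}$. The set $I_u=\{G(x):x\in X,\ V(x)\le u\}$ is an interval. For $v\in I_u$, define

$$
\mu_u(v):=\inf\{\|\zeta\|_x^*:\ x\in X,\ V(x)\le u,\ G(x)=v,\ \zeta\in\partial^+G(x)\}.
$$

For $\tau>0$, choose an admissible pair $(x(v),\zeta(v))$ with $\|\zeta(v)\|_{x(v)}^*\le\mu_u(v)+\tau$, definably in $(u,\tau,v)$. By (D3), $I_u$ splits into boundedly many intervals on which all coordinates of $x(v)$ are $C^1$ and monotone. The bound on their number is independent of $u$ and $\tau$.

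On each of these intervals, (20) gives $1\le(\mu_u+\tau)\|\dot x\|_x$. Monotonicity of the coordinates gives

$$
\int\|\dot x\|_x\,dv\le C\sqrt u+C\int_0^u\sqrt{\frac{\log(1/z)}z}\,dz\le C\Lambda.
$$

Summing over the intervals and letting $\tau\to0$, we obtain

$$
\int_{I_u}\frac{dv}{\mu_u(v)}\le C\Lambda.\tag{26}
$$

Write $G_t=G(x_t)$. By (19) and Lemma 6,

$$
\sigma_t^2\le G_t-G_{t+1},\qquad\sigma_t\le C\Lambda,\qquad\mu_u(G_t)\le C\sigma_t .
$$

By (D3), there are at most $N$ points, including the endpoints of $I_u$, between which $\mu_u$ is monotone. Here $N$ is independent of $u$.

Consider only indices with $\sigma_t>0$. Their intervals $[G_{t+1},G_t]$ are nondegenerate and have disjoint interiors. Call $t$ exceptional if $t=n$ or if its interval contains one of the $N$ points. There are at most $2N+1$ exceptional indices, so they contribute at most $C\Lambda$ to the sum.

For any other index, $\mu_u\le C(\sigma_t+\sigma_{t+1})$ on $[G_{t+1},G_t]$. Hence

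$$
\sigma_t\le\frac{\sigma_t^2}{\sigma_t+\sigma_{t+1}}+\frac{\sigma_t+\sigma_{t+1}}4\le C\int_{G_{t+1}}^{G_t}\frac{dv}{\mu_u(v)}+\frac{\sigma_t+\sigma_{t+1}}4 .
$$

Summing and using (26) gives $\sum_{t\le n}\sigma_t\le C\Lambda+\frac12\sum_{t\le n}\sigma_t$. ∎

The second lemma bounds the objective values before and after a step by the same number $\alpha$. All error terms are absorbed by replacing $V^+$ with a slightly larger number $w$.

**Lemma 10.** For every $A>1$, there is $w_0>0$ with the following property. Let $0<w\le w_0$, and consider an $s$-step with $V^+\le(1-1/A)w$ and $F\le Aw$. Put $\alpha=\log(1+F/w)$. Then

$$
sG(x)\ge(w+F)\alpha.\tag{27}
$$

If, in addition, $s=1$ and $V(x)\le w_0$, then

$$
G(x^+)\le w\alpha.\tag{28}
$$

*Proof:* Since $F=(e^\alpha-1)w$, the inequality (27) is equivalent to

$$
\sigma^2\ge\alpha F-(e^\alpha-1-\alpha)w.\tag{29}
$$

Suppose that (29) fails. We have $\alpha\le A$ and $F\le(1+A)\alpha w$, and therefore $\sigma^2\le(1+A)\alpha^2w$. Write $C_A$ for constants that may also depend on $A$. By (17), $V(x)\le C_Aw$. So Lemma 8 applies with any prescribed $\delta$ once $w_0$ is small.

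Now (24) gives $W\ge F-C_A\delta\alpha w$. Inserting this into (25) and using $\alpha^2\le2(e^\alpha-1-\alpha)$, we obtain

$$
\sigma^2\ge\alpha F-\big[2C_A\delta+(1+\delta)(1-1/A)\big](e^\alpha-1-\alpha)w .
$$

For small $\delta$, the bracket is at most $1$. This contradicts the failure of (29) and proves (27).

To prove (28), we keep $x^+$ fixed and vary $s$. Define

$$
F(s):=\max_{x'\in\overline X}\big[sG(x')-D(x'\|x^+)\big]\qquad(0\le s\le1).
$$

This function is convex, nondecreasing, and Lipschitz, and $F(1)=F$. For $0<s<1$, let $x_s$ be a maximizer. We claim that $x_s\in X$.

The optimality of $x_s$ for the parameter $s$ and of $x$ for the parameter $1$ gives

$$
D(x_s\|x^+)-\sigma^2\le s\big(G(x_s)-G(x)\big)\le s\big(D(x_s\|x^+)-\sigma^2\big).
$$

Thus $D(x_s\|x^+)\le\sigma^2\le G(x)$. By (17) and (18), $|x_s|<r_0$ when $w_0$ is small.

Next, suppose that some $z$-coordinate of $x_s$ vanishes. Write the maximized function as

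$$
s\big[G-D(\cdot\|x^+)\big]+\big[-(1-s)D(\cdot\|x^+)\big].
$$

On the segment from $x_s$ to $x^+$, the first term is finite and concave, so its initial derivative is greater than $-\infty$. The second term has initial derivative $+\infty$. This contradicts maximality and proves the claim.

Hence $(x_s,x^+)$ is an $s$-step, with $F(s)\le Aw$. Wherever $F(s)$ is differentiable, its derivative is $G(x_s)$. So, for $\alpha(s):=\log(1+F(s)/w)$, the inequality (27) says that $s\alpha'(s)\ge\alpha(s)$ almost everywhere. Therefore $\alpha(s)/s$ is nondecreasing. Since $F(s)\ge sG(x^+)$,

$$
\alpha(1)\ge\lim_{s\to0}\frac1s\log\Big(1+\frac{sG(x^+)}w\Big)=\frac{G(x^+)}w .\qquad∎
$$

### B. Proof of (16) and of convergence

We write $G_t=G(x_t)$, $V_t=V(x_t)$, $\sigma_t^2=D(x_t\|x_{t+1})$, and $F_t=G_t-\sigma_t^2$. If $V_1=0$, the iteration is constant by (19). So assume $V_1>0$.

**Step 1:** We show that, when $V_1$ is small enough,

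$$
V_{t+1}+\sum_{j=1}^tF_j\le\Big(1+\frac\epsilon2\Big)(1+\kappa)V_1\qquad(t\ge1).\tag{30}
$$

Fix a small $\delta>0$ and put $u=(2+\kappa)V_1$. Suppose that $V_j\le u$ for all $j\le t$, which is true for $t=1$. Then the first $t$ iterations are $1$-steps.

For the first one, we use the second entry of the minimum in (24). Since $W\le V_1-V_2$ and $\sigma_1^2\le CV_1L(x_1)$, we get

$$
V_2+F_1\le(1+\kappa+C\delta)V_1 .
$$

For $2\le j\le t$, we use the first entry. Since $F_j+\sigma_j^2=G_j\le F_{j-1}$, we get

$$
V_{j+1}+F_j\le V_j+\delta F_{j-1}+\delta\sigma_j\sqrt{u/\log(1/u)} .
$$

Adding these inequalities and applying Lemma 9 yields

$$
V_{t+1}+(1-\delta)\sum_{j=1}^tF_j\le(1+\kappa+C\delta)V_1,
$$

where $C$ is independent of $\delta$ and $t$. If $C\delta\le1$, then $V_{t+1}\le u$, and the induction continues. A sufficiently small $\delta$ gives (30).

Lemma 9 now shows that $\sum_t\sigma_t<\infty$. By (17), $\Psi(x_t)$ converges, and hence so does $x_t$.

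**Step 2:** We derive (16) from (30). Define

$$
w_1:=(1+\epsilon)(1+\kappa)V_1,\qquad w_{t+1}:=w_t-F_t .
$$

By (30), $w_{t+1}-V_{t+1}\ge\epsilon w_1/4$. With $A=4/\epsilon$, it follows that

$$
V_{t+1}\le(1-1/A)w_{t+1},\qquad F_t\le w_1\le Aw_{t+1},\qquad V_t\le w_1 .
$$

Thus, for small $V_1$, Lemma 10 applies to every iteration with $w=w_{t+1}$. Writing $\alpha_t=\log(w_t/w_{t+1})$, we obtain

$$
w_{t+1}\alpha_{t+1}\overset{(a)}{\le}G_{t+1}\overset{(b)}{\le}w_{t+1}\alpha_t ,
$$

where $(a)$ is (27) for iteration $t+1$ and $(b)$ is (28) for iteration $t$. Hence $\alpha_t$ is nonincreasing, and $w_{t+1}\le w_1e^{-t\alpha_t}$. Consequently,

$$
G_{t+1}\le w_1\alpha_te^{-t\alpha_t}\le\frac{w_1}{e\,t}.
$$

This is (16), and Theorems 1 and 2 follow. ∎

## IX. Proof of Theorem 5

In this section, $c$ and $C$ denote positive constants independent of $t$.

**Step 1:** We prove (i). Write $\rho=\rho^{[t]}$, $\rho^+=\rho^{[t+1]}$, and $\Delta_t=\mathcal G(\rho^{[t]})-\mathcal G(\rho_*)$. By (5),

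$$
\Delta_t-\Delta_{t+1}\ge\gamma D(\rho\|\rho^+).
$$

We may assume that all $\Delta_t$ are positive, since otherwise (12) is immediate.

The matrix $\omega:=\log\rho-\log\rho^+$ equals $\nabla\mathcal G(\rho)/\gamma$ plus a normalizing scalar of absolute value at most $\|\nabla\mathcal G(\rho)\|/\gamma$. Hence $\|\omega\|\le B$ for a constant $B$, and $\|\log\rho^{[t]}\|\le Ct$.

Put $f(s)=\operatorname{Tr}e^{\log\rho-s\omega}$. Stahl's theorem [25] states that such a function has the form $\int e^{-s\lambda}d\nu(\lambda)$, with a positive measure $\nu$ on the convex hull of the spectrum of $\omega$. Thus $f''(s)\ge e^{-B}f''(0)$ on $[0,1]$. Since $f(0)=f(1)=1$ and $f'(0)=-D(\rho\|\rho^+)$,

$$
D(\rho\|\rho^+)=\int_0^1(1-s)f''(s)\,ds\ge c\sum_{i,j}|\omega_{ij}|^2\int_0^1p_i^{1-v}p_j^v\,dv\ge\frac ct\operatorname{Tr}\rho\,\omega^2 .
$$

Here the $p_i$ are the eigenvalues of $\rho$, and $\omega_{ij}$ is taken in its eigenbasis. The last inequality uses $p_j/p_i\ge e^{-Ct}$.

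The function $\widehat{\mathcal G}(Y)=\mathcal G(YY^\dagger)-\mathcal G(\rho_*)$ is analytic on the compact sphere $\operatorname{Tr}YY^\dagger=1$. At $Y=\sqrt\rho$, its derivative in a tangent direction $Z$ is $2\gamma\operatorname{Re}\operatorname{Tr}Z^\dagger\omega Y$. So its squared gradient norm there is at most $4\gamma^2\operatorname{Tr}\rho\,\omega^2$.

By the Łojasiewicz inequality [10] and compactness, there is $a\in(0,1)$ such that $\|\operatorname{grad}\widehat{\mathcal G}\|^2\ge c|\widehat{\mathcal G}|^{1+a}$ wherever $|\widehat{\mathcal G}|$ is small. Therefore, if $\Delta_1$ is small, then $\Delta_t-\Delta_{t+1}\ge c\Delta_t^{1+a}/t$ for all $t$. Convexity of $v\mapsto v^{-a}$ gives $\Delta_{t+1}^{-a}-\Delta_t^{-a}\ge ac/t$. Summation proves (12) with $\beta=1/a-1$.

**Step 2:** We prove (ii). In terms of the Bloch vector $r$,

$$
\mathcal G_m=\tfrac12(1-|r|^2)+(1-r_3)^m .
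$$

This is nonnegative and vanishes only at $r=e_3$. Its Hessian is at most $m(m-1)2^{m-2}I$. Pinsker's inequality $D(\rho\|\rho')\ge|r-r'|^2/2$ then gives (C1) for the stated $\gamma$.

Write $\rho\propto\exp(\sum_j\theta_jS_j)$ with the Pauli matrices $S_j$, and put $\ell=|\theta|$. Then $r=(\tanh\ell)\,\theta/\ell$, and the iteration is

$$
\theta^+=\Big(1+\frac{\tanh\ell}{\gamma\ell}\Big)\theta+\frac m\gamma(1-r_3)^{m-1}e_3 .\tag{31}
$$

Initially $\theta_3>0$ and $\theta_\perp:=(\theta_1,\theta_2)\ne0$. By (31), both $\theta_3$ and $|\theta_\perp|$ increase, and

$$
\ell+\frac{\tanh\ell}\gamma\le\ell^+\le\ell+\frac{1+m}\gamma .
$$

Hence $\ell_t\asymp t$. For $k:=\theta_3/|\theta_\perp|$, (31) gives

$$
k^+-k=\frac{m(1-r_3)^{m-1}\sqrt{1+k^2}}{\gamma\ell+\tanh\ell}.\tag{32}
$$

So $k_t\ge k_1>0$. Also $k_t\le Ct$, because $|\theta_\perp|$ increases. Since $1-\tanh\ell_t$ is exponentially small in $t$,

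$$
1-r_3=1-\frac{k_t}{\sqrt{1+k_t^2}}\tanh\ell_t\asymp k_t^{-2}.
$$

Now (32) becomes $k_{t+1}-k_t\asymp k_t^{3-2m}/t$. In particular, $k_{t+1}\asymp k_t$, and the mean value theorem gives $k_{t+1}^{2m-2}-k_t^{2m-2}\asymp1/t$. Thus $k_t^{2m-2}\asymp\log t$ for $t\ge2$. The term $1-|r|^2$ is exponentially small, so

$$
\mathcal G_m(\rho^{[t]})\asymp k_t^{-2m}\asymp(\log t)^{-m/(m-1)} .
$$

This is (13). ∎

## X. Discussion

We have determined how far the bound (1) extends locally when (C2) is removed. Under the assumptions of Theorem 1, the optimal coefficient of $D/t$ is $\gamma/(2e)$. Under those of Theorem 2, it is $(\gamma+K)/e$. In the proof, $K$ enters only through the first iteration. The example of Theorem 4 shows the reason: that iteration can multiply the probability outside the support of $P_*$ by almost $1+K/\gamma$.

The quantum obstruction has a different cause. In (31), the natural parameter grows linearly in $t$, so an update of bounded size turns the eigenvectors by an angle of only $O(1/t)$. Thus $t$ iterations move them about as much as $\log t$ iterations would in the interior.

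Three points remain open. The neighborhoods in Theorems 1 and 2 depend on the objective function, and our argument does not estimate their size. We have not decided whether (1) holds locally at the threshold $\gamma=K/(e-1)$ itself. Finally, the quantum upper bound (12) covers analytic functions without additional linear constraints, so entropic objective functions at singular states need a separate analysis.
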